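# The Price of Bounded Confounding in Hybrid RL for Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid reinforcement learning (RL) for dynamic treatment regimes combines online episodes with offline records whose treatments may be confounded. We ask how much regret this confounding forces. There are $K$ stages, value functions satisfy linear optimistic closure, the offline feature covariances have eigenvalues at least $1/\gamma$, and a persistent hidden variable changes the odds of each treatment by at most a factor $\Gamma$.

Suppose that $K$, $\gamma$ and the feature dimension exceed absolute constants, that the offline sample is polynomially large, and that the number of online episodes is below an explicit threshold. Up to absolute constants and truncation at one, the minimax regret per episode is then $\min\{\gamma\sqrt K,K\sqrt\gamma\}\log\Gamma$. For one-hot state–action features it is $\gamma^{1/3}\sqrt K\log\Gamma$ when $\gamma\le K^{3/2}$, and we determine it for all $\gamma\le e^K$. Least-squares value iteration that ignores the confounding attains both rates. The rates are worst-case over the smallest treatment probability. The factor $\sqrt K\log\Gamma$ is unavoidable even when the recorded treatments are uniform and the observational distribution is known.

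## 1 Introduction

A dynamic treatment regime (DTR) chooses each treatment from the patient's history. Clinical records can shorten the online search for a good regime, but the clinicians who produced them may have acted on unrecorded information.

Anonymous (2027) studies this problem with linear value functions and a sensitivity parameter $\Gamma$. Their regret bound is essentially the smaller of an online term and $T\sum_kW^\Gamma_{k,\mathrm{off}}$, where $T$ is the number of online episodes and $W^\Gamma_{k,\mathrm{off}}$ is the largest width of a causal bound at stage $k$. For $\Gamma=1$ they also regress on the records, and obtain a term governed by the coverage coefficient $\gamma$. They give no lower bound.

We determine how far these offline terms can be improved under coverage. Write $\varepsilon=\log\Gamma$ and

$$
\Xi=\min\{\gamma\sqrt K,\;K\sqrt\gamma\},\qquad
\Phi=\begin{cases}\gamma^{1/3},&\gamma\le K^{3/2},\\ \sqrt{K\log(e\gamma/K^{3/2})},&\gamma>K^{3/2}.\end{cases}
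$$

**Table 1:** Regret bounds with $N$ offline trajectories and feature dimension $d$. The first two rows omit logarithms, and the others omit only absolute constants. The lower bounds need $K\ge4$ and $\gamma$ above an absolute constant.

| Result | Features | Regret |
|---|---|---|
| Anonymous (2027), Theorem 2 | linear | $\lesssim\sqrt{KT}+\min\{d^{3/2}K\sqrt T,\ T\sum_kW^\Gamma_{k,\mathrm{off}}\}$ |
| Anonymous (2027), Theorem 3, pooled term | linear, $\Gamma=1$ | $\lesssim\sqrt{KT}+TdK\sqrt{\gamma/N}$ |
| Theorem 1 | linear | $\lesssim T\,\Xi\sqrt{\varepsilon^2+d\log(2N)/N}$ |
| Theorem 2 | linear, $d\ge5$ | $\gtrsim\min\{T,\ \sqrt{KT},\ T\,\Xi\sqrt{\varepsilon^2+1/N}\}$ |
| Theorem 3 | one-hot | $\lesssim T\big(\varepsilon\sqrt K\,\Phi+dK\sqrt{\gamma/N}\big)$ |
| Theorem 4 | one-hot, $\gamma\le e^K$ | $\gtrsim\min\{\sqrt T,\ T\varepsilon\sqrt K\,\Phi\}$ |

We make three contributions.

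(i) For linear features, the offline term has matching upper and lower bounds, with a change of regime at $\gamma=K$ (Corollary 1). The part due to confounding has no logarithm and no dependence on $d$.

(ii) For one-hot features, the dependence on coverage drops to a cube root (Corollary 2). The proof rests on an $\ell^3$ perturbation inequality for Markov chains that involves neither the horizon nor the number of states (Lemma 3).

(iii) For a simple observational distribution with $\gamma=2$ and $K\varepsilon\le1$, the causal widths sum to order $K^2\varepsilon$, while the price of confounding is of order $\sqrt K\varepsilon$ (Proposition 1 and Remark 1).

### 1.1 Related Works

The closest work is Anonymous (2027), whose assumptions we adopt. It extends Zhang & Bareinboim (2019) from unrestricted confounding to the marginal sensitivity model of Tan (2006).

In sequential sensitivity analysis, Namkoong et al. (2020) observe that confounding at every decision can distort likelihoods exponentially in the horizon, and they focus on one confounded decision. For confounders redrawn at each stage, Kausik et al. (2024) bound the evaluation error between $\Omega(\varepsilon)$ and $O(K\varepsilon)$ for small $\varepsilon$, once total rewards are scaled to $[0,1]$. Tan (2023) represents sharp and conservative population bounds through convex programs. Alvarez & Ferrando (2026) give sharp bounds under contemporaneous confounding. We allow a persistent confounder and seek rates in both the horizon and the coverage.

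Hybrid learning from biased data has been studied for bandits (Cheung & Lyu, 2024), tabular MDPs (Wu et al., 2026) and linear mixture MDPs (Zhang & Sinclair, 2026). The last of these proves a lower bound at constant coverage. These works assume a bound on the difference between the offline and online models. Here only treatment assignment is constrained, and the offline process need not be Markov.

We borrow several techniques. Theorem 1 combines an offset empirical process (Liang et al., 2015) with a total-variance argument (Azar et al., 2013). The absorbing chain in Theorem 2 resembles the hard instance of Zhou et al. (2021). The potential in Lemma 3 is a probability-weighted version of the one that Braverman et al. (2014) use for regular branching programs. An exponent $1/3$ also governs the width needed for the coin problem (Braverman et al., 2021).

**Preliminaries.** The letters $c,C,\gamma_0$ denote positive absolute constants, and $c,C$ may change between lines. We write $\operatorname{clip}$ for truncation to $[0,1]$, $\mathbb E_N$ for the average over offline trajectories, and $\tau=\varepsilon\sqrt K$.

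## 2 Problem Formulation

### 2.1 Dynamic Treatment Regimes

A trajectory is $(S_1,A_1,\dots,S_K,A_K,Y)$, with finite stage-dependent state and action spaces and $Y\in[0,1]$. Let $H_k=(\bar S_k,\bar A_{k-1})$ and $X_k=(H_k,A_k)$. A hidden variable $U$ is drawn once per trajectory. The law of each state, and of $Y$, may depend on $U$ and on the whole past.

The $N$ offline trajectories are i.i.d. from the law $\mathbb P$ induced by a behavior policy $\pi_b(a\mid h,u)$. Its observed propensities are $\pi_b(a\mid h)=\mathbb P(A_k=a\mid H_k=h)$. Online policies see only the history.

Let $J(\pi)$ be the mean outcome of a policy and $J^*=\max_\pi J(\pi)$. The expected regret is $\sum_{t\le T}\mathbb E[J^*-J(\pi_t)]$. We write $\mathcal T_kV(X_k)$ for the interventional conditional mean of $V(H_{k+1})$. At stage $K$ the next value is always $Y$.

### 2.2 Linear Value Functions and Bounded Confounding

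Fix known features $\psi_k(X_k)\in\mathbb R^{d_k}$. Let $\mathcal V_{K+1}=\{Y\}$, and for $k\le K$ let $\mathcal V_k$ consist of the functions

$$
\max_{a_k}\ \operatorname{clip}\min\Big\{\langle\psi_k,\theta\rangle+\|\psi_k\|_G,\ \langle\psi_k,\theta'\rangle+\|\psi_k\|_{G'},\ \sup_{\vartheta\in\mathcal P}\langle\psi_k,\vartheta\rangle\Big\}.
$$

Here $G,G'\succeq0$, and $\mathcal P$ is defined by interval constraints on the values $\langle\psi_k,\vartheta\rangle$. We use only two properties of $\mathcal V_k$. It contains every $\max_{a_k}\operatorname{clip}\langle\psi_k,\theta\rangle$, and its members are $[0,1]$-valued functions of the available feature vectors.

**Assumption 1** (Optimistic closure). For all $k$, $\|\psi_k\|_2\le1$. For each $V\in\mathcal V_{k+1}$ there is $\theta_V$ with $\|\theta_V\|_2\le\sqrt{d_k}$ and $\mathcal T_kV=\langle\psi_k,\theta_V\rangle$.

**Assumption 2** (Sensitivity model). All $\pi_b(a\mid h,u)$ lie in $[\nu,1-\nu]$ for some $\nu>0$. The ratio of the odds of $\pi_b(a\mid h,u)$ to the odds of $\pi_b(a\mid h)$ lies in $[1/\Gamma,\Gamma]$.

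**Definition 1** (Minimax regret). Consider the models that satisfy Assumptions 1 and 2 and have $\mathbb E[\psi_k\psi_k^\top]\succeq I/\gamma$ under $\mathbb P$ at every stage.

- $R^*_{\rm lin}$ is the minimax expected regret over those with all $d_k\le d$.
- $R^*_{\rm hot}$ is the minimax expected regret over those with one-hot features $\psi_k=e_{(s_k,a_k)}$. Necessarily $d_k\le\gamma$ in this case.

The learner is given the spaces, the features, and $K,\gamma,\Gamma,N,T$.

### 2.3 How Confounding Accumulates

Let $\mathbb P^\circ$ be the joint law of $U$ and the trajectory when actions are drawn from the observed propensities, and let $\Lambda=d\mathbb P/d\mathbb P^\circ$. The law $\mathbb P^\circ$ is unconfounded, so $\mathbb E^\circ[V(H_{k+1})\mid X_k]=\mathcal T_kV(X_k)$. Pointwise, $\Lambda$ can be exponentially large in $K\varepsilon$. Its moments are controlled by $\tau$.

**Lemma 1.** *Under Assumption 2, if $p\ge2$ and $\tau\sqrt p\le1/4$, then $\|\Lambda-1\|_{L^p(\mathbb P^\circ)}\le4\tau\sqrt p$.*

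The next lemma is a converse. Weak confounding of treatments that have no effect can disguise any relative change of order $\tau$ in what follows, and a larger change on a rare event.

An *$L$-stage environment* $M$ is a family of history-dependent kernels for $L$ states and a finite-valued outcome. For a trajectory $\omega$, let $M(\omega)$ be the product of its kernel probabilities. For integers $b\ge0$, put

$$
\beta_b=\tfrac1{11}\tanh\big(\tau\sqrt{b\vee1}/12\big)\ \ge\ c\min\{1,\tau\sqrt{b\vee1}\}.
$$

**Lemma 2.** *Let $K\ge4$, $1\le L\le K/2$ and $0\le b\le K/4$. Let $M,M'$ be $L$-stage environments with at least two actions per stage and $|M'(\omega)-M(\omega)|\le\beta_bM(\omega)$ for all $\omega$. Let $\pi^0,\pi^1$ be policies with full support. Then some $K$-stage model satisfies Assumption 2 and has the following properties.*

*(a) Its first $K-L$ stages, the prefix, do not depend on $M,M'$. Each has two actions and one state, except that the last state is a flag $F\in\{0,1\}$. If $b=0$, the only flag value is $1$.*

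*(b) Online, $F$ is independent of the earlier actions. Given the prefix, the last $L$ stages follow $M$.*

*(c) Offline, the prefix actions are i.i.d. uniform and independent of $F$. Given the prefix, the last $L$ stages follow $(M',\pi^1)$ if $F=1$ and $(M,\pi^0)$ if $F=0$. If $b\ge1$, then $e^{-4b}\le\mathbb P(F=1)\le1/2$.*

**Proposition 1.** *For all $K\ge4$, $\Gamma\ge1$ and $T\ge1$, there are two one-hot models satisfying Assumptions 1 and 2, with $d=\gamma=2$, uniform observed propensities and the same observational distribution, such that every algorithm has expected regret at least $c\min\{\sqrt T,T\tau\}$ on one of them.*

The proofs are in Appendix A.

**Remark 1.** In Proposition 1 each stage has one state, and the recorded actions and outcome are independent fair coins. For this distribution, Equations (18)–(29) of Anonymous (2027) give the population width $1-\big(\frac{1+\Gamma}{2\Gamma}\big)^K$ at every stage. The widths sum to order $K^2\varepsilon$ when $K\varepsilon\le1$. Proposition 1 and Theorem 3 show that the correct order is $\sqrt K\varepsilon$. Moreover, their estimated terminal width equals one at any history missing from the data, so that term is at least $T$ whenever $N<2^K$.

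## 3 Offline-Online Learning with Linear Features

### 3.1 Learning Algorithm and Upper Bound

The algorithm uses neither $\Gamma$ nor $\gamma$.

> **Algorithm 1** Least-squares value iteration on confounded records
>
> 1. Set $\hat V_{K+1}=Y$.
> 2. For $k=K,\dots,1$, choose $\hat\theta_k\in\arg\min_\theta\mathbb E_N(\langle\psi_k,\theta\rangle-\hat V_{k+1})^2$. Set $\hat Q_k=\operatorname{clip}\langle\psi_k,\hat\theta_k\rangle$ and $\hat V_k=\max_{a_k}\hat Q_k$.
> 3. In every online episode, follow the policy $\hat\pi$ that is greedy for $\hat Q$.

**Theorem 1.** *For every model in the linear class of Definition 1,*

$$
\mathbb E[J^*-J(\hat\pi)]\le C\,\Xi\sqrt{\varepsilon^2+\frac{d\log(2N)}N}.
$$

See Appendix B.1 for the proof. The regression at a single stage can be biased by order $\tau$. However, all $K$ stages share one budget $\tau^2$ for squared bias, and their residual variances have a bounded sum.

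### 3.2 Lower Bound

**Theorem 2.** *Let $K\ge4$, $d\ge5$ and $\gamma\ge\gamma_0$. For all $\Gamma,N,T\ge1$,*

$$
R^*_{\rm lin}\ge c\min\Big\{T,\ \sqrt{KT},\ T\,\Xi\sqrt{\varepsilon^2+1/N}\Big\}.
$$

In the hard instance (Appendix B.2), each stage has an unknown treatment effect. The records cover it through other actions, whose outcomes are much noisier. A small relative distortion of those outcomes hides all the effects at once. Theorems 1 and 2 together give the following.

**Corollary 1.** *Under the conditions of Theorem 2, suppose that $\Gamma>1$, $N\ge d\log(2N)/\varepsilon^2$ and $T\le K/(\varepsilon\Xi)^2$. Then $R^*_{\rm lin}\asymp T\min\{1,\varepsilon\Xi\}$, with absolute constants.*

**Remark 2.** For $\gamma\le K$, the threshold on $T$ is $(\gamma\log\Gamma)^{-2}$, whatever the number of stages. At $\Gamma=1$ and fixed $d$, the two theorems show that the pooled rate $K\sqrt{\gamma/N}$ of Anonymous (2027) is the optimal offline rate up to logarithms when $\gamma\ge K$. For $\gamma<K$ it improves by the factor $\sqrt{K/\gamma}$.

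**Remark 3.** Beyond the threshold, Theorem 2 gives $c\min\{T,\sqrt{KT}\}$ for every $N$. The hard instances are linear MDPs, for which Agarwal et al. (2023) obtain regret $\tilde O(d\sqrt{KT}+d^6K^5)$ without offline data. A learner can run their algorithm or Algorithm 1, whichever has the smaller guarantee. On linear MDPs with fixed $d$, Theorem 2 is therefore also tight up to logarithms for all $T\ge K^9$. Under Assumption 1 alone, we do not close the gap between $\sqrt{KT}$ and $K\sqrt T$ in the online term.

## 4 Offline-Online Learning with One-Hot Features

With one-hot features, Assumption 1 makes the interventional process Markov, although the records need not be. Algorithm 1 becomes value iteration on the empirical kernels. At an unvisited pair, we take the least-squares solution given by an arbitrary fixed kernel.

### 4.1 A Perturbation Inequality

**Lemma 3.** *Consider two finite $K$-stage MDPs with the same initial law and the same terminal reward in $[0,1]$. Suppose their kernels satisfy $\tilde P_k(s'\mid x)=P_k(s'\mid x)(1+r_k(x,s'))$, where $x=(s,a)$. For every deterministic Markov policy $\pi$ and every $p\ge3$,*

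$$
|\tilde J(\pi)-J(\pi)|\le3K^{\frac12-\frac3{2p}}\Big(\sum_{k,x,s'}P_k(s'\mid x)\,|r_k(x,s')|^p\Big)^{1/p}.
$$

At $p=3$ the horizon disappears. To see where this exponent comes from, consider a random walk of width $w$ run for $w^2$ steps. It has about $w^3$ stage–state pairs, and it turns a drift $\eta$ into a change in value of about $w\eta$.

### 4.2 Upper and Lower Bounds

**Theorem 3.** *For every model in the one-hot class of Definition 1, with $d=\max_kd_k$,*

$$
\mathbb E[J^*-J(\hat\pi)]\le C\tau\Phi+CdK\sqrt{\gamma/N}.
$$

**Theorem 4.** *Let $\gamma_0\le\gamma\le e^K$. For all $\Gamma,N,T\ge1$,*

$$
R^*_{\rm hot}\ge c\min\{\sqrt T,\ T\tau\Phi\}.
$$

*The hard instances have two actions per stage.*

The proofs are in Appendix C. Since $d\le\gamma$, the theorems give the following.

**Corollary 2.** *If $\gamma_0\le\gamma\le e^K$, $\Gamma>1$, $N\ge K\gamma^3/\varepsilon^2$ and $T\le\max\{1,(\tau\Phi)^{-2}\}$, then $R^*_{\rm hot}\asymp T\min\{1,\tau\Phi\}$, with absolute constants.*

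**Remark 4.** Assumption 2 allows any $\nu>0$, and our upper bounds do not depend on $\nu$. The instances in Theorems 2 and 4 use $\nu$ as small as order $1/(NK)$. If $\nu$ is held fixed while $N\to\infty$, our only lower bound is Proposition 1, and we do not determine the dependence on $\gamma$.

## A Proofs for Section 2

### A.1 Proof of Lemma 1

Let $\ell_k=\pi_b(A_k\mid H_k,U)/\pi_b(A_k\mid H_k)$ and $\Lambda_k=\prod_{i\le k}\ell_i$, so that $\Lambda=\Lambda_K$. The odds bound gives $\ell_k\in[1/\Gamma,\Gamma]$. Since $\varepsilon\le1$, we have $|\ell_k-1|\le2\varepsilon$. Also $\mathbb E^\circ[\ell_k\mid U,H_k]=1$, so $(\Lambda_k)$ is a $\mathbb P^\circ$-martingale.

Put $z=\|\Lambda-1\|_p$. Then $\|\Lambda_{k-1}\|_p\le\|\Lambda\|_p\le1+z$, and Lemma 4(a) gives

$$
z^2\le p\sum_k\|\Lambda_{k-1}(\ell_k-1)\|_p^2\le4p\tau^2(1+z)^2.
$$

Since $2\tau\sqrt p\le1/2$, this implies $z\le4\tau\sqrt p$. ∎

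### A.2 Proof of Lemma 2

*Step 1. The prefix.* Let $n=K-L-1\ge K/4$, and let $U$ be uniform on $\{\pm1\}^n$. At stage $i\le n$, the behavior policy plays $A_i=U_i$ with probability $\Gamma/(1+\Gamma)$, and $-U_i$ otherwise. At stage $n+1$ it plays a uniform sign. Set

$$
\xi_i=U_iA_i,\qquad W=\sum_{i\le n}\xi_i,\qquad Z=\operatorname{sign}W\in\{-1,0,1\},\qquad t=\sqrt{n(b\vee1)/8}.
$$

If $b\ge1$, the flag $F=S_{n+1}$ equals one with probability $\frac12\mathbf 1\{|W|\ge t\}$.

Offline, the actions are i.i.d. uniform, so the odds ratios in Assumption 2 are $\Gamma^{\pm1}$ or $1$. The $\xi_i$ are i.i.d. with odds $\Gamma$ and are independent of the actions. Since $\mathbb P(W=v)=\Gamma^v\,\mathbb P(W=-v)$, on the event $F=1$ we have

$$
\mathbb E[Z\mid\text{prefix}]=\mathbb E[\tanh(\varepsilon|W|/2)\mid F=1]=:\beta^*.
$$

Online, $A_1,\dots,A_n$ are independent of $U$. Hence $\xi$ is uniform and independent of them. The flag depends on $\xi$ only through $|W|$, so $Z$ has conditional mean zero given the prefix.

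*Step 2. Size of the bias.* A sum of $\ell$ fair signs has fourth moment at most $3\ell^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt\ell/2$ with probability at least $3/32$. Biasing the signs upward only increases this probability.

Split $[n]$ into $b\vee1$ blocks, each of length at least $n/(2(b\vee1))$. Applying the bound to each block gives $\mathbb P(W\ge t)\ge(3/32)^{b\vee1}$. For $b\ge1$ it follows that $\mathbb P(F=1)\ge(3/64)^b\ge e^{-4b}$, and that $\beta^*\ge\tanh(\varepsilon t/2)$. For $b=0$ it follows that $\beta^*\ge\frac3{32}\tanh(\varepsilon t/2)$. Since $\varepsilon t/2\ge\tau\sqrt{(b\vee1)/128}$, we have $\beta^*\ge\beta_b$ in both cases.

*Step 3. The last $L$ stages.* For $z\in\{-1,0,1\}$, define

$$
M^z(\omega)=M(\omega)+z\,\frac{M'(\omega)-M(\omega)}{\beta^*}\ \ge0.
$$

If $\Gamma=1$, then $M'=M$ and we take $M^z=M$.

A nonnegative function of $\omega$ comes from an environment exactly when two conditions hold. For each $j$, its sum over $(s_{j+1},\dots,s_L,y)$ does not depend on $(a_j,\dots,a_L)$. Its sum over all states and $y$ is one. The kernels are then the ratios of successive sums. Both conditions are affine, so each $M^z$ is an environment.

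Let the last $L$ stages follow $M^Z$ if $F=1$, and $M$ if $F=0$. This is allowed because $Z$ is a function of $U$ and the history. The behavior policy on these stages is $\pi^F$, which ignores $U$, so Assumption 2 holds there. Averaging $M^Z(\omega)$ over $Z$ given the prefix yields $M(\omega)$ online, and $M'(\omega)$ offline on $F=1$. ∎

We will use one consequence of (b). If all features depend only on the current state and action, then every backup in the prefix is a constant in $[0,1]$. Assumption 1 therefore holds in the prefix with either $\psi_k\equiv1$ or one-hot features.

### A.3 Proof of Proposition 1

Apply Lemma 2 with $L=1$, $b=0$ and the uniform policy on $a\in\{\pm1\}$. Let $\eta=\min\{\beta_0/2,1/(4\sqrt T)\}$. For $\theta=\pm1$, let $M_\theta$ draw $Y\sim\mathrm{Ber}((1+\theta a\eta)/2)$, and let $M'$ draw $Y\sim\mathrm{Ber}(1/2)$. Then $|M'/M_\theta-1|\le2\eta\le\beta_0$, and the two observational distributions coincide.

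By Lemma 5(a), the laws of all the data under $\theta=\pm1$ have divergence at most $3T\eta^2\le3/16$. By Pinsker's inequality, their total variation distance is at most $1/2$. Let $u$ be $\eta$ times the probability that $\pi_t$ ends with $a=1$. The regret of episode $t$ is $\eta-u$ under $\theta=1$, and $u$ under $\theta=-1$. By Lemma 5(b), the two total regrets sum to at least $T\eta/2$. ∎

## B Proofs for Section 3

Throughout, $g=\min\{\gamma,K\}\ge1$, so that $\Xi=\sqrt{K\gamma g}$.

### B.1 Proof of Theorem 1

Let $B=C_1K(\varepsilon^2+d\log(2N)/N)$ for a large absolute constant $C_1$. We must bound the expected suboptimality by $C\sqrt{\gamma gB}$. It is at most one, so we may assume that

$$
\gamma gB\le1/256.\tag{1}
$$

In particular, $\tau\le1/16$ and $N\ge256\,\gamma Kd\log(2N)$.

*Step 1. One inequality for all stages.* Fix $[0,1]$-valued functions $V_2,\dots,V_K$, put $V_{K+1}=Y$, and fix functions $\phi_k(X_k)$ with $|\phi_k|\le1/2$. Set

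$$
\delta_k=V_{k+1}(H_{k+1})-\mathcal T_kV_{k+1}(X_k),\qquad Z=\sum_k(\phi_k\delta_k-\phi_k^2\delta_k^2).
$$

We have $e^{x-x^2}\le1+x$ for $|x|\le1/2$, and $\mathbb E^\circ[\delta_k\mid X_k]=0$. Hence $\mathbb E^\circ e^Z\le1$. By Cauchy–Schwarz and Lemma 1,

$$
\mathbb Ee^{Z/2}=\mathbb E^\circ[\Lambda e^{Z/2}]\le\big(1+\|\Lambda-1\|_2^2\big)^{1/2}\le e^{16\tau^2}.
$$

Markov's inequality then gives $\mathbb E_NZ\le32\tau^2+2u/N$ with probability at least $1-e^{-u}$.

Now let $V_k$ range over the functions $\max_{a_k}\operatorname{clip}\langle\psi_k,\theta\rangle$ with $\|\theta\|_2\le\sqrt{2\gamma}$. Let $\phi_k$ range over the affine functions of $\psi_k$ bounded by $1/2$. These classes contain $1/N$-nets in supremum norm of sizes at most $(1+2N\sqrt{2\gamma})^d$ and $(1+N)^{d+1}$. Moving to the nets changes $Z$ by at most $4K/N$. By a union bound, with probability at least $1-1/N$, all such choices satisfy

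$$
\mathbb E_N\sum_k\phi_k\delta_k\le B+\mathbb E_N\sum_k\phi_k^2\delta_k^2.\tag{2}
$$

By Lemma 6, with probability at least $1-Kde^{-N/(8\gamma)}\ge1-1/N$, we also have

$$
\mathbb E_N\psi_k\psi_k^\top\succeq I/(2\gamma)\quad\text{for all }k.\tag{3}
$$

We work on both events. Least squares is a projection, so $\mathbb E_N\langle\psi_k,\hat\theta_k\rangle^2\le1$, and (3) gives $\|\hat\theta_k\|_2\le\sqrt{2\gamma}$. Thus (2) applies with $V_k=\hat V_k$, which we use from now on.

*Step 2. Regression errors.* Define

$$
q_k=\mathcal T_k\hat V_{k+1},\qquad e_k=\langle\psi_k,\hat\theta_k\rangle-q_k,\qquad\rho_k=(\mathbb E_Ne_k^2)^{1/2},\qquad\rho=\sum_k\rho_k.
$$

By Assumption 1, $q_k$ and $e_k$ are linear in $\psi_k$. The normal equations and (3) give

$$
\mathbb E_N[e_k\delta_k]=\rho_k^2,\qquad\|e_k\|_\infty\le\sqrt{2\gamma}\,\rho_k.\tag{4}
$$

Since $q_k\in[0,1]$, we have $|\hat Q_k-q_k|\le|e_k|$. By backward induction, $\hat V_1$ is within $\sum_k\|e_k\|_\infty$ of both the optimal value function and the value function of $\hat\pi$. Therefore

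$$
J^*-J(\hat\pi)\le2\sqrt{2\gamma}\,\rho.\tag{5}
$$

*Step 3. Total residual variance.* Let $D=\mathbb E_N\sum_k\delta_k^2$ and $v_k=\hat V_k(H_k)$. Since $v_k\ge q_k-|e_k|$, we have $(1-v_k)^2\le(1-q_k)^2+2|e_k|$. Hence

$$
\begin{aligned}
\delta_k^2&=(1-v_{k+1})^2-(1-q_k)^2+2(1-q_k)\delta_k\\
&\le(1-v_{k+1})^2-(1-v_k)^2+2|e_k|+2(1-q_k)\delta_k.
\end{aligned}
$$

Sum over $k$, average, and bound the last term by (2) with $\phi_k=(1-q_k)/4$. This gives $D\le1+2\rho+8B+D/2$. By (1),

$$
D\le3+4\rho.\tag{6}
$$

*Step 4. Conclusion.* Let $\lambda=\sqrt{B/g}$ and $\phi_k=\lambda e_k/\rho_k$, with $\phi_k=0$ if $\rho_k=0$. By (1) and (4), $|\phi_k|\le\lambda\sqrt{2\gamma}\le1/2$. Also $\mathbb E_N\phi_k^2\le\lambda^2$ and $|\delta_k|\le1$. So (2) and (4) give

$$
\lambda\rho\le B+\lambda^2\min\{K,\,2\gamma D\}.
$$

If $g=K$, then $\rho\le2\sqrt{gB}$. If $g=\gamma$, then (6) and (1) give $\rho\le\sqrt{\gamma B}\,(7+8\rho)\le7\sqrt{gB}+\rho/2$. In both cases $\rho\le14\sqrt{gB}$, and (5) is at most $40\sqrt{\gamma gB}$. The failure events add at most $2/N\le C\sqrt{\gamma gB}$. ∎

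### B.2 Proof of Theorem 2

*Step 1. The environments.* Let $C_0$ be the absolute constant from Step 3, and take $\gamma_0\ge2C_0$. Put

$$
L=\lfloor K/2\rfloor,\quad\gamma_1=\gamma/C_0,\quad g_1=\min\{\gamma_1,2L\},\quad h_0=\frac1{8L},\quad h_1=g_1h_0,\quad x_1=\sqrt{g_1/\gamma_1}.
$$

Then $g_1\ge2$, $h_0\le h_1\le1/4$ and $x_1\le1$. Define

$$
\Delta=\min\Big\{\frac12,\ \sqrt{\frac L{16T}},\ \sqrt{\gamma_1g_1}\max\Big\{\frac{\beta_0}2,\sqrt{\frac L{16N}}\Big\}\Big\},\qquad\eta=\frac\Delta{\sqrt{\gamma_1g_1}}.
$$

For $\theta\in\{\pm1\}^L$, the environment $M_\theta$ has states $\{-1,0,1\}$ and a uniform initial state. The states $\pm1$ are absorbing, and $Y=(1+S_{L+1})/2$. There are five actions:

| Action $a$ | $h(a)$ | $x(a)$ |
|---|---|---|
| wait | $0$ | $0$ |
| treat$_\pm$ | $h_0$ | $\pm1$ |
| probe$_\pm$ | $h_1$ | $\pm x_1$ |

From state $0$ at stage $j$, the next state is $\pm1$ with probability $(h(a)\pm\theta_j\Delta h_0x(a))/2$, and is $0$ otherwise. Given absorption, its sign has mean $\pm\Delta$ after a treatment and $\pm\eta$ after a probe.

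At every state, the behavior policy plays each probe with probability $1/(2g_1)$ and each treatment with probability $1/(8N)$. It waits with the remaining probability, which is at least $1/4$.

If $2\eta\le\beta_0$, let $M'_\theta$ be $M_\theta$ with the sign after a probe made fair. Otherwise let $M'_\theta=M_\theta$. Absorption happens at most once, so in the first case $|M'_\theta-M_\theta|\le2\eta M_\theta$. In either case Lemma 2 applies with $b=0$.

*Step 2. Assumption 1.* Use $\psi\equiv1$ in the prefix, and afterwards

$$
\psi(s,a)=\tfrac12\big(1,\ s,\ 2s^2-1,\ \mathbf 1\{s=0\}h(a)/h_1,\ \mathbf 1\{s=0\}x(a)\big).
$$

Then $\|\psi\|_2\le1$. Every $V$ in Assumption 1 is a $[0,1]$-valued function of the state, so we can write $V(s)=\alpha_0+\alpha_1s+\alpha_2(2s^2-1)$. Here $|\alpha_1|,|\alpha_2|\le1/2$, and

$$
\alpha_0^2+\alpha_1^2+\alpha_2^2=\tfrac12V(0)^2+\tfrac18\big(V(1)+V(-1)\big)^2+\tfrac14\big(V(1)-V(-1)\big)^2\le1.
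$$

The backup at stage $j$ has coefficient vector $2(\alpha_0,\alpha_1,\alpha_2,2h_1\alpha_2,\theta_j\Delta h_0\alpha_1)$. Its squared norm is at most $4(1+\frac1{16}+\frac1{16})<5$.

*Step 3. Coverage.* Offline, absorption has probability at most $2h_0$ per stage. So every state has probability at least $1/4$ at every stage. For $v\in\mathbb R^5$, keeping the states $\pm1$ and the wait and probe actions at state $0$ gives

$$
4\,\mathbb E\langle\psi,v\rangle^2\ge\frac14\sum_\pm(v_1\pm v_2+v_3)^2+\frac{(v_1-v_3)^2}{16}+\frac{(v_1-v_3+v_4)^2+x_1^2v_5^2}{4g_1}.
$$

The five linear forms on the right are a fixed basis, and each square has coefficient at least $1/(16\gamma_1)$. Hence $\mathbb E\psi\psi^\top\succeq I/(C_0\gamma_1)=I/\gamma$ for an absolute constant $C_0$.

*Step 4. Information.* Draw $\theta$ uniformly. Compare the law of the data available before episode $t$ with its law when every absorption sign is fair. The latter does not depend on $\theta$. A sign with mean $z$ has divergence at most $z^2$ from a fair sign. The chain rule gives three contributions:

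- Each online episode contributes at most $\Delta^2$.
- The offline treatments contribute at most $N\cdot\frac{Lh_0}{4N}\Delta^2\le\Delta^2$ in total.
- The offline probes contribute nothing if $2\eta\le\beta_0$. Otherwise they contribute at most $N\eta^2$, and the definition of $\Delta$ gives $N\eta^2\le L/16$.

The mutual information therefore satisfies $I(\theta;\pi_t)\le T\Delta^2+L/16\le L/8$.

*Step 5. Regret.* For any policy,

$$
J_\theta(\pi)=\frac12+\frac{\Delta h_0}2\sum_{j\le L}\theta_ju_j(\pi),\qquad u_j(\pi)=\mathbb E^\pi[x(A_j)\mathbf 1\{S_j=0\}].
$$

The probability of an unabsorbed history does not depend on $\theta$, so neither does $u_j(\pi)$. Also $|u_j|\le1/3$. Always treating with sign $\theta_j$ gives $\theta_ju_j\ge\frac13\cdot\frac78$. Hence $J^*_\theta\ge\frac12+\frac78\cdot\frac\Delta{48}$.

By Pinsker's inequality, $\mathbb E\big|\mathbb E[\theta_j\mid\pi_t]\big|\le\sqrt{2I(\theta_j;\pi_t)}$. The coordinates of $\theta$ are independent, so $\sum_jI(\theta_j;\pi_t)\le L/8$. By Cauchy–Schwarz,

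$$
\sum_j\mathbb E[\theta_ju_j(\pi_t)]\le\tfrac13\sqrt{2L\cdot L/8}=L/6.
$$

Thus $\mathbb EJ_\theta(\pi_t)\le\frac12+\frac12\cdot\frac\Delta{48}$, and the Bayes regret is at least $T\Delta/128$. Finally, $\gamma_1g_1\asymp\gamma g$, $L\asymp K$ and $\beta_0\ge c\min\{1,\tau\}$, which gives the stated bound. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 3

We suppress the action chosen by $\pi$. For $t\in[0,1)$, consider the chain with kernels $P^t=(1-t)P+t\tilde P$. Let $J_t$ be its value, $V_k$ its value functions and $o_k$ the law of $S_k$. Put $\delta_k(s,s')=V_{k+1}(s')-V_k(s)$. All sums below run over $(k,s,s')$.

The process $V_k(S_k)$ is a martingale in $[0,1]$, so

$$
\sum o_kP^t_k\,\delta_k^2\le1.\tag{7}
$$

Let $(S'_k)$ be an independent copy of the chain. Then $|V_k(S_k)-V_k(S'_k)|$ is a submartingale in $[0,1]$. On the event $S_k=S'_k=s$, its expected increment is $\mathbb E|\delta-\delta'|$, where $\delta,\delta'$ are independent copies of the centered variable $\delta_k(s,S_{k+1})$. By Jensen's inequality, this is at least $\mathbb E|\delta|$. Summing the increments gives

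$$
\sum o_k^2P^t_k\,|\delta_k|\le1.\tag{8}
$$

Differentiating the product of kernels gives $dJ_t/dt=\sum o_kP_kr_k\delta_k$. By Hölder's inequality,

$$
\Big|\frac{dJ_t}{dt}\Big|\le\Big(\sum P_k|r_k|^p\Big)^{\frac1p}\Big(\sum o_k^2P_k|\delta_k|\Big)^{\frac1p}\Big(\sum o_kP_k\delta_k^2\Big)^{\frac12-\frac1{2p}}\Big(\sum o_kP_k\Big)^{\frac12-\frac3{2p}}.
$$

The last sum equals $K$. Since $P\le P^t/(1-t)$, (7) and (8) bound the product of the middle two factors by $(1-t)^{-\frac12-\frac1{2p}}\le(1-t)^{-2/3}$. The integral of this function over $[0,1]$ is $3$. ∎

### C.2 Proof of Theorem 3

*Step 1. Setup.* For the analysis, append a state $S_{K+1}\sim\mathrm{Ber}(Y)$ and treat it as the reward. This changes neither the values nor $\Lambda$. Indicators of states belong to $\mathcal V_k$ for $k\le K$. So by Assumption 1, the interventional law of $S_{k+1}$ given $X_k$ is a kernel $P_k(\cdot\mid x)$ that depends only on $x=(S_k,A_k)$.

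Let $\mu_k$ and $\mu_k^\circ$ be the laws of $(S_k,A_k)$ under $\mathbb P$ and $\mathbb P^\circ$. Coverage says that $\mu_k\ge1/\gamma$. Let $\tilde P_k=P_k(1+r_k)$ be the law of $S_{k+1}$ given $(S_k,A_k)$ under $\mathbb P$. Such an $r_k$ exists because $\mathbb P\ll\mathbb P^\circ$. Put

$$
p=3+\max\{0,\log(\gamma/K^{3/2})\},\qquad\kappa=\tau\sqrt p\;\gamma^{1/p}K^{\frac12-\frac3{2p}}.
$$

Then $\kappa\le e\sqrt3\,\tau\Phi$, so we may assume that $\kappa\le1/8$. By Lemma 1, $z=\|\Lambda-1\|_p$ satisfies $z\le4\tau\sqrt p$, and hence $z\gamma^{1/p}\le1/2$.

If $\mu^\circ_k(x)\ge\mu_k(x)$, then Hölder's inequality gives

$$
\mu^\circ_k(x)-\mu_k(x)\le z\mu^\circ_k(x)^{1-1/p}\le z\gamma^{1/p}\mu^\circ_k(x)\le\tfrac12\mu^\circ_k(x).
$$

Therefore $\mu_k^\circ\le2\mu_k$ everywhere.

*Step 2. An $\ell^p$ bound on the bias.* Let $\Psi=\sum_{k,x,s'}\mu_kP_k|r_k|^p$ and $p'=p/(p-1)$. Let $f_k(x,\cdot)$ be $\operatorname{sign}(r_k)|r_k|^{p-1}$ minus its mean under $P_k(\cdot\mid x)$, and put $Z=\sum_kf_k(S_k,A_k,S_{k+1})$.

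Both $f_k$ and $r_k$ have mean zero under $P_k$, so $\mathbb EZ=\Psi$. Under $\mathbb P^\circ$, the terms of $Z$ are martingale differences. Centering at most doubles an $L^{p'}$ norm, so Lemma 4(b) gives

$$
\mathbb E^\circ|Z|^{p'}\le2\sum\mu_k^\circ P_k|f_k|^{p'}\le2^{p'+2}\Psi.
$$

It follows that $\Psi=\mathbb E^\circ[(\Lambda-1)Z]\le8z\Psi^{1/p'}$, so $\Psi^{1/p}\le8z$. Since $\mu_k\ge1/\gamma$, Lemma 3 gives

$$
|\tilde J(\pi)-J(\pi)|\le3K^{\frac12-\frac3{2p}}\gamma^{1/p}\cdot8z\le96\kappa\tag{9}
$$

for every deterministic Markov policy $\pi$.

*Step 3. Sampling error.* Let $\mu_k(x,s')$ be the offline probability of a transition, $\hat\mu_k(x,s')$ its empirical frequency, and $\hat P_k$ the empirical kernel. At stage $K$, the frequencies use the weights $Y$ and $1-Y$. Each frequency has variance at most $\mu_k(x,s')/N$. Also,

$$
\|\hat P_k(\cdot\mid x)-\tilde P_k(\cdot\mid x)\|_1\le\frac2{\mu_k(x)}\sum_{s'}|\hat\mu_k(x,s')-\mu_k(x,s')|,
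$$

including when $x$ is unvisited. By Cauchy–Schwarz, the right side has second moment at most $4d\gamma/N$. Its maximum over the at most $d$ pairs $x$ therefore has mean at most $2d\sqrt{\gamma/N}$.

Let $\hat J$ denote values under $\hat P$ and the true initial law. Summing over stages gives $\mathbb E\sup_\pi|\hat J(\pi)-\tilde J(\pi)|\le2dK\sqrt{\gamma/N}$. The policy $\hat\pi$ maximizes $\hat J$, so $J^*-J(\hat\pi)\le2\sup_\pi|\hat J(\pi)-J(\pi)|$, with the supremum over deterministic Markov policies. Together with (9), this proves the theorem. ∎

### C.3 Proof of Theorem 4

*Step 1. Parameters.* Take $\gamma_0\ge100e^4$, which forces $K\ge4$. Put $\gamma_1=\gamma/(100e^4)$ and

$$
w=\big\lfloor\min\{\gamma_1^{1/3},\sqrt K/2\}\big\rfloor,\qquad b=\min\big\{\lfloor K/4\rfloor,\ 1+\lfloor\tfrac14\log(\gamma_1/w^3)\rfloor\big\}.
$$

Then $w,b\ge1$ and

$$
100\,w^3e^{4b}\le\gamma,\qquad w\sqrt b\ge c\,\Phi.\tag{10}
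$$

To see the second inequality, note that $w\ge c\gamma^{1/3}$ when $\gamma\le K^{3/2}$. Otherwise $w\ge c\sqrt K$, and $b\ge c\log(e\gamma/K^{3/2})$ because $w^3\le K^{3/2}$ and $\log\gamma\le K$.

Let $L=w^2+1\le K/2$ and $\eta=\min\{\beta_b/2,\,1/(4w\sqrt T)\}$.

*Step 2. The environments.* For $\theta=\pm1$, the environment $M_\theta$ has an idle state $\bot$, an absorbing state $\dagger$, and positions $-6w,\dots,6w$. It starts at $\bot$. Positions belong to the state space from stage 2 on, and $\dagger$ from stage 3 on. The actions are *go* and *rest*.

- At $\bot$, rest stays at $\bot$, and go enters a uniformly random position.
- At a position $s$, rest leads to $\dagger$.
- At a position $s$, go stays in place if $|s|=6w$. Otherwise it moves to $s\pm1$ with probability $(1\pm\theta\eta)/2$.

After the last transition, $Y$ is $1/2$ at $\bot$, $0$ at $\dagger$, and $\frac12+\frac s{12w}$ at position $s$.

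Let $M'_\theta$ be the same environment, except that a move made immediately after entry is fair. At most one factor changes, so $|M'_\theta-M_\theta|\le2\eta M_\theta\le\beta_bM_\theta$.

*Step 3. Behavior and coverage.* Let $\bar\pi^0$ always rest. Let $\bar\pi^1$ enter at a stage chosen uniformly from $\{1,\dots,L+1\}$, where $L+1$ means never. It acts uniformly at $\dagger$ and immediately after entry, and it rests at every later position.

At each stage, $\pi^i$ deviates to a uniform action with probability $1/(10NL)$, and otherwise follows $\bar\pi^i$. Apply Lemma 2 with these policies, and use one-hot features. The interventional process is Markov, so Assumption 1 holds.

Under $\bar\pi^1$, every state–action pair at every stage has probability at least

$$
\frac1{2(L+1)(12w+1)}\ge\frac1{78w^3}.
$$

No deviation occurs with probability at least $9/10$, and $\mathbb P(F=1)\ge e^{-4b}$. By (10), every pair has offline probability at least $1/\gamma$. Pairs in the prefix have probability at least $e^{-4b}/2\ge1/\gamma$.

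*Step 4. Indistinguishability.* Without deviations, an offline trajectory makes at most one move of the walk, and that move is fair. So the offline datasets for $\theta=\pm1$ are within $1/10$ in total variation.

Given the same dataset, Lemma 5(a) bounds the divergence between the online data by $3Tw^2\eta^2\le3/16$. By Pinsker's inequality, the laws of all the data are within $\frac1{10}+\sqrt{3/32}<\frac12$ in total variation.

*Step 5. Regret.* Entering at stage $j$ and always going afterwards has value $\frac12+\theta G_j$. Here $G_j$ is $\eta/(12w)$ times the expected number of moves. By reflection, $G_j$ does not depend on $\theta$, and $0\le G_j\le G_1$.

Resting after entry gives $Y=0$ and cannot help. The law of the entry stage does not depend on $\theta$. So every policy satisfies

$$
J_\theta(\pi)\le\tfrac12+\theta u(\pi)
$$

for some $u(\pi)\in[0,G_1]$ that does not depend on $\theta$. Also $J^*_+\ge\frac12+G_1$ and $J^*_-\ge\frac12$. By Lemma 5(b), the two total regrets sum to at least $TG_1/2$.

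It remains to bound $G_1$. The entry position satisfies $|s|\le3w$ with probability at least $1/2$. Over $w^2$ steps, the drift of an unstopped walk is at most $\eta w^2\le w$. By Kolmogorov's inequality, its centered part stays below $2w$ in absolute value with probability at least $3/4$. On these events all $w^2$ moves take place, so

$$
G_1\ge\frac\eta{12w}\cdot\frac38w^2=\frac{\eta w}{32}.
$$

One of the two regrets is therefore at least $T\eta w/128\ge c\min\{\sqrt T,\,Tw\beta_b\}$. The theorem follows from $\beta_b\ge c\min\{1,\tau\sqrt b\}$ and (10). ∎

## D Auxiliary Results

**Lemma 4** (Martingale moments). *Let $D_1,\dots,D_K$ be martingale differences.*

*(a) (Rio, 2009.) For $p\ge2$, $\|\sum_kD_k\|_p^2\le(p-1)\sum_k\|D_k\|_p^2$.*

*(b) (von Bahr & Esseen, 1965.) For $1\le p\le2$, $\mathbb E|\sum_kD_k|^p\le2\sum_k\mathbb E|D_k|^p$.*

**Lemma 5** (Elementary two-point bounds).

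*(a) For $0\le\eta\le1/2$, $\mathrm{KL}\big(\mathrm{Ber}(\frac{1+\eta}2)\,\|\,\mathrm{Ber}(\frac{1-\eta}2)\big)=\eta\log\frac{1+\eta}{1-\eta}\le3\eta^2$.*

*(b) If two laws $\mathbb P_+,\mathbb P_-$ are within $1/2$ in total variation and $u$ takes values in $[0,G]$, then $\mathbb E_+[G-u]+\mathbb E_-[u]\ge G/2$.*

**Lemma 6** (Matrix Chernoff; Tropp, 2015, Theorem 5.1.1). *Let $\psi\in\mathbb R^d$ be random, with $\|\psi\|_2\le1$ and $\mathbb E\psi\psi^\top\succeq I/\gamma$. For $N$ i.i.d. copies, $\mathbb E_N\psi\psi^\top\succeq I/(2\gamma)$ with probability at least $1-de^{-N/(8\gamma)}$.*
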